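# Exact Learning Exponents for Sinkhorn GANs with Sub-Gaussian Latent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sinkhorn GAN fits a generator, and possibly its latent distribution, by minimizing the Sinkhorn divergence to a sample. Luise, Pontil and Ciliberto proved that its risk is $O(n^{-1/2})$ when the target is a smooth pushforward of a sub-Gaussian distribution and belongs to the model. We determine the true exponent, assuming only that the generator is Lipschitz and allowing misspecification. For regularization $\varepsilon$, latent dimension $k$, sub-Gaussian parameter $\sigma$ and Lipschitz constant $L$, put $\theta=\varepsilon/(4k\sigma^2L^2)$. The worst-case risk is $n^{-\min\{1,(1+\theta)/2\}+o(1)}$, with upper and lower bounds that agree up to logarithmic factors. We also determine the minimax exponent. It has phase transitions at $\theta=3-2\sqrt2$ and $\theta=1$, and the Sinkhorn GAN attains it exactly when $\theta\ge1$. For $\theta<1$ it is attained by an estimator that places a little mass in the gaps of the data.

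## 1 Introduction

Generative adversarial networks (GANs) represent a distribution as the image of a latent distribution under a generator. The Sinkhorn divergence is a convenient loss for training them, because its discriminator can be computed by matrix scaling [2, 3]. Building on [4], Luise, Pontil and Ciliberto [1] analyzed the estimator that learns the generator and the latent distribution together. They obtained the rate $n^{-1/2}$, with a constant that is polynomial in the complexity parameters and free of the ambient dimension.

Later work has refined this picture. The rate $n^{-1/2}$ holds for Lipschitz generators [5], and the constants for empirical entropic transport depend only on the smaller intrinsic dimension of the two marginals [6, 7]. Minimax rates for the transport cost are now known jointly in $n$ and $\varepsilon$ [10]. Rates of order $1/n$ are available on compact sets, both for the Sinkhorn divergence between a measure and its empirical version [8] and for the bias of the cost [7, 8, 9]. Their constants are exponential in the squared diameter unless the density is bounded below on a connected support. They therefore leave open the model of [1], whose purpose is to allow multimodal sub-Gaussian latent distributions.

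In this work we find the exponents for that model. The closest phenomenon we know of is due to Block, Jia, Polyanskiy and Rakhlin [11]. They showed that a rare, distant atom destroys the parametric rate of the empirical measure in Gaussian-smoothed Wasserstein distance. We borrow this choice of hard instance. Their one-dimensional exponent for the squared distance also has the same form as the first branch of our minimax exponent.

**Contributions.** We prove: *i)* an oracle inequality for the estimator of [1] that improves the exponent $1/2$ for every value of the parameters, without smoothness or correct specification; *ii)* a matching lower bound for that estimator; *iii)* the exact minimax exponent, with an explicit estimator attaining it. The table gives the exponent $\alpha$ in the rate $n^{-\alpha+o(1)}$.

| | $0<\theta\le3-2\sqrt2$ | $3-2\sqrt2\le\theta\le1$ | $\theta\ge1$ |
|---|---|---|---|
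| Bound of [1] | $1/2$ | $1/2$ | $1/2$ |
| Sinkhorn GAN, exact | $\frac{1+\theta}2$ | $\frac{1+\theta}2$ | $1$ |
| Minimax, exact | $\frac{(1+\theta)^2}{2(1+\theta^2)}$ | $\frac{(1+\theta)(3-\theta)}{5-\theta^2}$ | $1$ |

Sec. 2 fixes notation and Sec. 3 explains why rare modes matter. Sec. 4 gives the rates of the Sinkhorn GAN, Sec. 5 treats the minimax problem, and Sec. 6 concludes. Complete proofs are in the supplementary material.

## 2 Background

**Sinkhorn divergence.** For probability measures on $\mathbb R^d$ with finite second moments, let

$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\pi}\int|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu),$$

where $\pi$ ranges over couplings, and let

$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$

Dividing lengths by $\sqrt\varepsilon$ turns $S_\varepsilon$ into $\varepsilon S_1$. All proofs therefore take $\varepsilon=1$, and we then drop the subscript.

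**Potentials.** Let $\kappa(x,y)=e^{-|x-y|^2}$. For finite signed measures write $\kappa\lambda=\int\kappa(\cdot,y)d\lambda(y)$ and $\langle\lambda,\lambda'\rangle_\kappa=\int\kappa\lambda\,d\lambda'$. This is an inner product, and $|\kappa\lambda|\le\|\lambda\|_\kappa$ pointwise.

We use the following standard facts for compactly supported $\mu,\rho$ [3]. The value $\mathrm{OT}(\mu,\rho)$ is the maximum over continuous $f,g$ of

$$\int f\,d\mu+\int g\,d\rho-\int(e^{f\oplus g}\kappa-1)\,d(\mu\otimes\rho).$$

The maximizers can be taken to satisfy $e^{-f}=\kappa(e^g\rho)$ and $e^{-g}=\kappa(e^f\mu)$ on $\mathbb R^d$. The optimal plan is $\pi=e^{f\oplus g}\kappa\cdot(\mu\otimes\rho)$. For the pair $(\mu,\mu)$ one can take $f=g=f_\mu$. The measure $a_\mu=e^{f_\mu}\mu$ then satisfies

$$\kappa a_\mu=e^{-f_\mu},\qquad\|a_\mu\|_\kappa=1,\qquad\text{and hence}\qquad f_\mu\ge0.$$

**Sinkhorn GANs.** Let $\mathcal G_\sigma(\mathcal Z)$ be the set of distributions on $\mathcal Z\subset\mathbb R^k$ with $\int e^{|z|^2/(2k\sigma^2)}d\eta\le2$. Let $\rho_n$ be the empirical measure of $n$ independent draws $Y_i$ from a target $\rho$. Given generators $\mathcal T$ and latent distributions $\mathcal H\subset\mathcal G_\sigma(\mathcal Z)$, the estimator of [1] is

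$$\hat\mu\in\operatorname*{argmin}_{\mu\in\mathcal M}S_\varepsilon(\mu,\rho_n),\qquad\mathcal M=\{T_\#\eta:T\in\mathcal T,\ \eta\in\mathcal H\}.\tag{1}$$

The main theorem of [1] assumes that $\rho\in\mathcal M$ and that every generator is $L$-Lipschitz, vanishes at $0$, and has derivatives up to order $\lceil k/2\rceil+1$ bounded by $\tau$. It gives $\mathbb E\,S_\varepsilon(\hat\mu,\rho)\le\mathsf c/\sqrt n$, with $\mathsf c$ polynomial in $\tau,L,\sigma,1/\varepsilon$ for fixed $k$.

## 3 The Cost of a Rare Mode

We first isolate the mechanism behind the rates. For finite positive measures let $H^2(\pi,\Gamma)=\int(\sqrt{d\pi}-\sqrt{d\Gamma})^2$. The kernel term in the next bound is known [3, 13]. We will need the Hellinger term as well.

**Proposition 1.** *Let $\mu,\rho$ have compact support, let $\pi$ be their optimal plan, and put $\Gamma=\kappa\cdot(a_\mu\otimes a_\rho)$. Then*

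$$S(\mu,\rho)\ge H^2(\pi,\Gamma)+\tfrac12\|a_\mu-a_\rho\|_\kappa^2.$$

*Proof.* Put $w=f-f_\mu$ and $u=g-f_\rho$. Then $\pi=e^{w\oplus u}\Gamma$ and $S(\mu,\rho)=\int w\oplus u\,d\pi$. With $t=d\pi/d\Gamma$, this reads

$$S(\mu,\rho)=\int(t\log t-t+1)\,d\Gamma+1-\langle a_\mu,a_\rho\rangle_\kappa.$$

Now use $t\log t-t+1\ge(\sqrt t-1)^2$ and $\|a_\mu\|_\kappa=\|a_\rho\|_\kappa=1$. ∎

**Example 1 (Two modes).** Let $\rho^p=(1-p)\delta_{x_0}+p\delta_{x_1}$ with $|x_0-x_1|=D$, and let $q>p$. Every coupling of $\rho^q$ and $\rho^p$ gives mass at least $q-p$ to $(x_1,x_0)$. Since $a_\mu(\{x\})^2\le\mu(\{x\})$, the measure $\Gamma$ gives this point mass at most $\sqrt q\,e^{-D^2}$. Hence

$$S(\rho^q,\rho^p)\ge\Big(\sqrt{q-p}-q^{1/4}e^{-D^2/2}\Big)_+^2.\tag{2}$$

Sampling perturbs $p$ by about $\sqrt{p/n}$. Once $D^2$ reaches $\frac12\log n$, the loss is thus linear in this perturbation. A sub-Gaussian tail still permits $p=n^{-\theta+o(1)}$ at that distance, which gives a loss of $n^{-(1+\theta)/2+o(1)}$.

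## 4 Learning Rates of the Sinkhorn GAN

We now show that Example 1 is the worst case.

**The target.** Let $\mathcal R$ be the set of measures $T_\#\eta$, where $0\in\mathcal Z\subset\mathbb R^k$, $\eta\in\mathcal G_\sigma(\mathcal Z)$, and $T:\mathcal Z\to\mathbb R^d$ is $L$-Lipschitz with $T(0)=0$. Put

$$v=2k\sigma^2L^2,\qquad\theta=\frac\varepsilon{2v},\qquad\mathcal S_V=\Big\{\mu:\int e^{|x|^2/V}d\mu\le2\Big\}.$$

Note that $\mathcal R\subset\mathcal S_v$.

**The model.** We allow any $\mathcal M\subset\mathcal S_V$ with $V\ge v$. Its members need not be low-dimensional, and it need not contain $\rho$. The setting of [1] is covered by $V=v$. Define

$$\Lambda=\Big(1+\frac V\varepsilon\Big)\log n,\qquad\psi_n=\begin{cases}n^{-(1+\theta)/2}\exp\sqrt{\theta\log2\cdot\log n},&\theta\le1,\\[2pt]2^{1/(2\theta-2)}\,n^{-1},&\theta>1.\end{cases}$$

**Theorem 2.** *Let $\rho\in\mathcal R$, $n\ge3$ and $0<\gamma\le1$. Let $\hat\mu\in\mathcal M$ be an estimator with $S_\varepsilon(\hat\mu,\rho_n)\le\inf_{\mu\in\mathcal M}S_\varepsilon(\mu,\rho_n)+\Delta$. Then, for a universal constant $C$,*

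$$\mathbb E\,S_\varepsilon(\hat\mu,\rho)\le(1+\gamma)\inf_{\mu\in\mathcal M}S_\varepsilon(\mu,\rho)+2\Delta+\frac\varepsilon\gamma(C\Lambda)^{5k+6}\psi_n.$$

*Also, $\mathbb E\,S_\varepsilon(\rho_n,\rho)\le\varepsilon(C\Lambda)^{5k+6}\psi_n$.*

Three features deserve comment. *i)* Under the hypotheses of [1], the exponent $\frac12$ becomes $\min\{1,\frac12+\frac{\varepsilon}{8k\sigma^2L^2}\}$. *ii)* Neither the smoothness parameter $\tau$ nor the dimension $d$ appears. *iii)* The exponent is set by the target alone, and enlarging the model costs only a polynomial factor in $V$.

The power of $1/\varepsilon$ is larger than in [1]. For small samples, the same proof gives the alternative remainder $\varepsilon(C\Lambda)^{1+k/2}n^{-1/2}$.

*Sketch of the proof.* The full argument is in Appendices A and B. Since $\sqrt S$ is not a metric [12], we cannot pass through $\rho_n$ by a triangle inequality. We use convexity instead:

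$$S(\mu,\rho)-S(\mu,\rho_n)\le\int u\,d(\rho-\rho_n),\qquad u=g-f_\rho.$$

As in the margin conditions of statistical learning, the task is to show that $u$ is nearly constant when $S(\mu,\rho)$ is small. We truncate the target and, as in [7], cover its support by small cells. Inside the cells, Proposition 1 controls all Taylor coefficients of $u$ of positive order. Between two cells, it bounds the squared difference of $u$ by $S(\mu,\rho)$ divided by a quantity we call their conductance. We then connect every cell to the bulk of $\rho$ in at most two steps and balance mass against conductance. ∎

**Sharpness.** For $\theta>1$ the rate $1/n$ cannot be improved, by Theorem 4 below. For $\theta\le1$, even the subpolynomial factor in $\psi_n$ is necessary.

**Theorem 3.** *Let $\theta\le1$. Suppose $\mathcal M$ contains every two-point measure in $\mathcal S_v$ on the first coordinate axis. This holds in (1) if $\mathcal H=\mathcal G_\sigma(\mathbb R^k)$ and $\mathcal T$ contains $z\mapsto Lz_1e_1$. Let $\hat\mu\in\mathcal M$ minimize $S_\varepsilon(\cdot,\rho_n)$ whenever the minimum is attained. Then, for $n\ge n_0(\theta)$,*

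$$\sup_{\rho\in\mathcal R\cap\mathcal M}\mathbb E\,S_\varepsilon(\hat\mu,\rho)\ge c(\theta)\,\frac{\varepsilon\,\psi_n}{\sqrt{\log n}}.$$

Our lower bounds use a linear generator, so smoothness does not help. If $\tau$ is also required to bound $\sup|T|$, this generator can be cut off smoothly with $\tau=O(\sqrt{\log n})$. The lower bounds then apply to every estimate that is polynomial in $\tau$, as that of [1] is.

## 5 Attaining the Minimax Exponent

In Example 1, mass is expensive to move because the modes are separated by empty space. A small atom placed between them can be split between the two at little cost, and so can absorb the error in the weights. The following estimator exploits this.

**Algorithm 1 (Bridged estimator, for $\theta<1$).** Work in units where $\varepsilon=1$. Put $\beta=(1+\theta)/2$ and $b=n^{-\alpha(\theta)/2}$, with $\alpha(\theta)$ as in Theorem 4.

1. Select greedily a maximal subset $\mathcal N$ of the sample with pairwise distances greater than $1$.
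2. Compute $a_{\rho_n}$. Set $\mathfrak b=b\sum_{y\in\mathcal N}\delta_{\beta y}$ and $\tilde a=a_{\rho_n}+\mathfrak b$.
3. Return the finitely supported probability measure
$$\tilde\mu(dx)=\frac1n\sum_{i=1}^n\frac{\kappa(x,Y_i)}{\kappa\tilde a(Y_i)}\,\tilde a(dx).$$

**Theorem 4.** *Put $\alpha(\theta)=1$ for $\theta\ge1$, and*

$$\alpha(\theta)=\min\{\alpha_1,\alpha_2\},\qquad\alpha_1=\frac{(1+\theta)^2}{2(1+\theta^2)},\qquad\alpha_2=\frac{(1+\theta)(3-\theta)}{5-\theta^2},$$

*for $\theta<1$. There are positive $c,C,n_0$, depending only on $k$ and $\theta$, such that for all $d\ge1$ and $n\ge n_0$,*

$$\frac{c\,\varepsilon\,n^{-\alpha(\theta)}}{(\log n)^{4/3}}\le\inf_{\check\mu}\sup_{\rho\in\mathcal R}\mathbb E\,S_\varepsilon(\check\mu,\rho)\le\varepsilon\,e^{C\sqrt{\log n}}\,n^{-\alpha(\theta)}.$$

*The infimum is over all estimators whose values have finite second moments. The upper bound is attained by $\tilde\mu$ for $\theta<1$, and by $\rho_n$ for $\theta\ge1$.*

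The difference $\alpha_2-\alpha_1$ has the sign of $(1-\theta)(1-6\theta+\theta^2)$, which gives the transition at $3-2\sqrt2$. Both exponents exceed $(1+\theta)/2$ on $(0,1)$. In that range, minimizing the training loss is therefore suboptimal by a power of $n$. The proof is in Appendix C.

## 6 Conclusions

In the sub-Gaussian latent model, the single ratio $\theta$ determines both the exponent of the Sinkhorn GAN and the best possible exponent. The two agree precisely when $\theta\ge1$. We have not optimized the powers of $\log n$ and $1/\varepsilon$, and Theorem 4 leaves a gap of $e^{O(\sqrt{\log n})}$. Algorithm 1 also uses the value of $\theta$, and its output need not lie in a prescribed generator class. Whether a penalized GAN can reach the minimax exponent adaptively remains open.

# Supplementary Material

- Appendix A proves a deterministic comparison inequality for the Sinkhorn divergence.
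- Appendix B proves Theorems 2 and 3.
- Appendix C proves Theorem 4.

Throughout, $\varepsilon=1$, so $1/v=2\theta$. The closed ball of radius $R$ about the origin is $B_R$. Unless stated otherwise, $c$ and $C$ are positive universal constants.

## A Technical Results

The first lemma recovers the convexity properties of [3]. The second uses the data-processing argument of [14].

**Lemma A.1.** *For compactly supported measures, $\int f_\nu\,d\nu\le\int f_\rho\,d\nu$. With $u=g-f_\rho$ for the pair $(\mu,\rho)$,*

$$S(\mu,\nu)\ge S(\mu,\rho)+\int u\,d(\nu-\rho).$$

*In particular, $\nu\mapsto\mathrm{OT}(\nu,\nu)$ is concave and $S(\mu,\cdot)$ is convex.*

*Proof.* Jensen's inequality gives $\int(f_\nu-f_\rho)d\nu\le\log\langle a_\nu,a_\rho\rangle_\kappa\le0$. Since $e^g\kappa(e^f\mu)=1$ everywhere, duality gives $\mathrm{OT}(\mu,\nu)\ge\int f\,d\mu+\int g\,d\nu$. Combine the two bounds. ∎

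**Lemma A.2.** *If $\mu,\nu,\mu',\nu'$ have second moments at most $M^2$, then*

$$|S(\mu,\nu)-S(\mu',\nu')|\le8M\big(W_2(\mu,\mu')+W_2(\nu,\nu')\big).$$

*In particular, $S\ge0$ for all measures with finite second moments.*

*Proof.* Let $(X,Y)$ be optimal for $\mathrm{OT}(\mu,\nu)$. Generate $X'$ from $X$ and $Y'$ from $Y$, with independent randomness, using $W_2$-optimal couplings. Mutual information does not increase. By Cauchy–Schwarz, the quadratic cost increases by at most $4M(W_2(\mu,\mu')+W_2(\nu,\nu'))$. Apply this in both directions to the three terms of $S$. Nonnegativity follows from Proposition 1 by truncation. ∎

Tensors carry the Euclidean norm. Expanding $\kappa(x,x')=\kappa(x,y)\kappa(x',y)e^{2\langle x-y,x'-y\rangle}$ gives, for every $y$ and every compactly supported signed measure $\lambda$,

$$\|\lambda\|_\kappa^2=\sum_{m\ge0}\frac{2^m}{m!}\Big|\int(x-y)^{\otimes m}\kappa(x,y)\,d\lambda(x)\Big|^2.\tag{A.1}$$

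**Cells.** For the rest of this appendix, $R\ge1$ and $\delta=1/(10R)$. Let $C_1,\dots,C_N\subset B_R$ be disjoint nonempty Borel sets of diameter at most $\delta/4$. The measure $\rho$ is carried by their union, and $\mu$ is any probability measure on $B_R$. Write $S=S(\mu,\rho)$, keep $\pi,\Gamma,w,u$ from Proposition 1, and put

$$\Pi=\kappa\cdot(a_\rho\otimes a_\rho),\qquad p_j=\rho(C_j),\qquad a_j=a_\rho(C_j),\qquad\kappa_j=\kappa(1_{C_j}a_\rho).$$

Both marginals of $\Pi$ equal $\rho$. If $p_j>0$, put $\rho_{(j)}=\rho(\cdot\,|C_j)$ and $u_j=\int u\,d\rho_{(j)}$.

Both $\nabla g(y)$ and $\nabla f_\rho(y)$ have the form $2(y-\bar x)$ with $\bar x\in B_R$. Hence $u$, $f_\rho$ and $f_\rho-|x-\cdot|^2$, for $x\in B_R$, are $4R$-Lipschitz on $B_R$. Each varies by at most $1/10$ on a cell, and $u$ varies by at most $8R^2$ on $B_R$. Since $f_\rho\ge0$ and $p_j\ge\Pi(C_j\times C_j)\ge a_j^2/2$, we obtain

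$$p_j\le a_j\le\sqrt{2p_j},\qquad\int e^{2f_\rho}d\rho\le e^{1/10}\sum_{p_j>0}\frac{a_j^2}{p_j}\le3N.\tag{A.2}$$

Define the *conductance* of two cells by

$$c_{jl}=\Pi(C_j\times C_l)+\int\min(\kappa_j,\kappa_l)\,da_\mu.$$

Theorem 2 uses only the first term. Algorithm 1 is designed to enlarge the second.

**Lemma A.3 (Between cells).** *If $p_j,p_l>0$, then $(u_j-u_l)^2\le CR^4\min\{1,S/c_{jl}\}$.*

*Proof.* Let $\ell(t)=\min(1,t^2)$. Then $\ell(s-t)\le2\ell(s)+2\ell(t)$ and $\ell(t)\le7(e^{t/2}-1)^2$. Put

$$I=\iint\ell(u(y)-u(y'))\,d\rho_{(j)}(y)\,d\rho_{(l)}(y')\le1.$$

Since $(u_j-u_l)^2\le64R^4I$, it suffices to prove $c_{jl}I\le CS$. We treat the two terms of $c_{jl}$ separately.

Proposition 1 gives $\int\ell(w\oplus u)\,d\Gamma\le7S$. For $i=j,l$ we have $\Gamma\ge e^{-1/10}(\kappa_ia_\mu)\otimes\rho_{(i)}$. Integrate

$$\ell(u(y)-u(y'))\le2\ell(w(x)+u(y))+2\ell(w(x)+u(y'))$$

against $(\min(\kappa_j,\kappa_l)a_\mu)\otimes\rho_{(j)}\otimes\rho_{(l)}$. This gives $I\int\min(\kappa_j,\kappa_l)\,da_\mu\le CS$.

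For the other term, let $\phi(z)=(4/\pi)^{d/4}e^{-2|z|^2}$, so that $\kappa(x,y)=\int\phi(x-z)\phi(y-z)\,dz$. Consider the Markov kernel $(x,y)\mapsto(z,y)$ in which $z$ has density $\phi(x-z)\phi(y-z)/\kappa(x,y)$. Let $\pi',\Gamma',\Pi'$ be the images of $\pi,\Gamma,\Pi$. Their densities with respect to $\phi(y-z)\,dz\,a_\rho(dy)$ are $e^{u(y)}G(z)$, $G_\mu(z)$ and $G_\rho(z)$, where

$$G=\phi*(e^f\mu),\qquad G_\mu=\phi*a_\mu,\qquad G_\rho=\phi*a_\rho.$$

Data processing gives $H^2(\pi',\Gamma')\le S$. Moreover,

$$H^2(\Gamma',\Pi')=\int\big(\sqrt{G_\mu}-\sqrt{G_\rho}\big)^2G_\rho\,dz\le\int(G_\mu-G_\rho)^2dz=\|a_\mu-a_\rho\|_\kappa^2\le2S.$$

Thus $H^2(\pi',\Pi')\le6S$. With $h=\log(G/G_\rho)$ we have $\pi'=e^{h\oplus u}\Pi'$, so $\int\ell(h\oplus u)\,d\Pi'\le42S$.

The measure $\phi(y-z)\phi(y'-z)\,dz\,a_\rho(dy)a_\rho(dy')$ has $(y,y')$-marginal $\Pi$. Its $(z,y)$- and $(z,y')$-marginals both equal $\Pi'$. Hence $\int\ell(u(y)-u(y'))\,d\Pi\le168S$. Finally, $\Pi\ge e^{-1/5}\,\Pi(C_j\times C_l)\,\rho_{(j)}\otimes\rho_{(l)}$, which gives $I\,\Pi(C_j\times C_l)\le CS$. ∎

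Let $\mathcal A$ be the space of power series $F(\zeta)=\sum_m\langle F_m,\zeta^{\otimes m}\rangle$ on $B_\delta$, with symmetric coefficients and finite norm $\|F\|_{\mathcal A}=\sum_m\delta^m|F_m|$. It is a Banach algebra, because $|F_m\otimes F'_{m'}|=|F_m||F'_{m'}|$ and symmetrization is a contraction. Its norm dominates the supremum on $B_\delta$.

**Lemma A.4 (Within cells).** *For $y\in B_R$ put $\omega(y)=\|u(y+\cdot)-u(y)\|_{\mathcal A}$. Then $\omega\le2$ and $\int\omega^2d\rho\le CNS$.*

*Proof.* The disintegrations of $\pi,\Gamma,\Pi$ with respect to $\rho(dy)$ are

$$\pi^y=e^{g(y)}\kappa(\cdot,y)e^f\mu,\qquad\Gamma^y=e^{f_\rho(y)}\kappa(\cdot,y)a_\mu,\qquad\Pi^y=e^{f_\rho(y)}\kappa(\cdot,y)a_\rho.$$

The first and last are probability measures. Put $M\lambda(\zeta)=\int e^{2\langle x-y,\zeta\rangle}d\lambda(x)$. The equations for the potentials give

$$u(y+\zeta)-u(y)=\log M\Pi^y(\zeta)-\log M\pi^y(\zeta).$$

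Both $M\pi^y$ and $M\Pi^y$ lie within $e^{4R\delta}-1<1/2$ of $1$ in $\mathcal A$. The power series of the logarithm therefore yields

$$\omega(y)\le2\|M(\pi^y-\Pi^y)\|_{\mathcal A}\le2.$$

Let $H_y=H(\pi^y,\Gamma^y)$. The total variation norm of $\pi^y-\Gamma^y$ is at most $H_y(2+H_y)$, so

$$\|M(\pi^y-\Gamma^y)\|_{\mathcal A}\le\tfrac32H_y(2+H_y).$$

By (A.1) and Cauchy–Schwarz,

$$\|M(\Gamma^y-\Pi^y)\|_{\mathcal A}\le e^{\delta^2}e^{f_\rho(y)}\|a_\mu-a_\rho\|_\kappa.$$

Using $\omega\le2$ when $H_y>1$, we conclude that $\omega(y)\le C(H_y+e^{f_\rho(y)}\sqrt S)$. Now apply $\int H_y^2\,d\rho=H^2(\pi,\Gamma)\le S$ and (A.2). ∎

Let $\nu$ be another probability measure carried by the cells. Fix $y_j\in C_j$ and define

$$Z_j=\sum_{m\ge0}\Big(\frac2\delta\Big)^m\Big|\int_{C_j}(y-y_j)^{\otimes m}\,d(\nu-\rho)(y)\Big|.$$

This quantity is symmetric in $\rho,\nu$ and does not depend on $\mu$.

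**Proposition A.5 (Comparison inequality).** *Fix a cell $C_o$ with $p_o>0$. For $n\ge1$ and $0<\gamma<1$,*

$$(1-\gamma)S(\mu,\rho)\le S(\mu,\nu)+\frac{CR^4N^2}\gamma\Big(1+\sum_j\frac{nZ_j^2}{p_j+1/n}\Big)J(\mu,\rho),$$

*where*

$$J(\mu,\rho)=\frac1n+\max_{p_l>0}\ \min\Big\{\frac{a_l}{\sqrt n},\frac{a_l^2}{n\,c_{lo}}\Big\}.$$

*Proof.* For $y\in C_j$, binomial expansion about $y_j$ gives

$$\Big|\int_{C_j}(y'-y)^{\otimes m}\,d(\nu-\rho)(y')\Big|\le\Big(\frac\delta2+\frac\delta4\Big)^mZ_j\le\delta^mZ_j.$$

Put $U_j=\inf_{y\in C_j}\|u(y+\cdot)-u_o\|_{\mathcal A}$, so that $U_j\le8R^2+2\le10R^2$. Lemma A.1 yields

$$S-S(\mu,\nu)\le\int(u-u_o)\,d(\rho-\nu)\le\sum_jU_jZ_j.\tag{A.3}$$

If $p_j>0$, then $U_j\le|u_j-u_o|+2\omega(y)$ for every $y\in C_j$. By Lemma A.4,

$$\sum_jp_jU_j^2\le2\sum_{p_j>0}p_j(u_j-u_o)^2+CNS.$$

Given $j$ with $p_j>0$, choose $l$ with $\Pi(C_j\times C_l)\ge p_j/N$. Then $a_ja_l\ge p_j/N$. If $a_j\ge a_l$, then

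$$p_j(u_j-u_o)^2\le Na_j^2(u_j-u_o)^2.$$

Otherwise $p_j\le Na_l^2$, and

$$p_j(u_j-u_o)^2\le2Nc_{jl}(u_j-u_l)^2+2Na_l^2(u_l-u_o)^2.$$

Apply Lemma A.3 in both cases and sum over $j$. This gives

$$\sum_j\Big(p_j+\frac1n\Big)U_j^2\le CR^4N^2\Big(\frac1n+S+\max_la_l^2\min\{1,S/c_{lo}\}\Big).$$

Set $\xi^2=CR^4N^2\sum_jZ_j^2/(p_j+1/n)$. Cauchy–Schwarz in (A.3), followed by Young's inequality, gives

$$\begin{aligned}S-S(\mu,\nu)&\le\xi\Big(n^{-1/2}+\sqrt S+\max_la_l\min\{1,\sqrt{S/c_{lo}}\}\Big)\\&\le\gamma S+\frac\xi{\sqrt n}+\frac{\xi^2}{2\gamma}+\max_l\min\Big\{\xi a_l,\frac{\xi^2a_l^2}{2\gamma c_{lo}}\Big\}.\end{aligned}$$

The last expression is at most $\gamma S+2\gamma^{-1}(1+n\xi^2)J(\mu,\rho)$. ∎

## B Learning Rates

### B.1 Proof of Theorem 2

**Truncation.** Let $R^2=4\Lambda$ and $\rho=T_\#\eta$. For $\mu\in\mathcal S_V$, obtain $\mu'$ by sending all points outside $B_R$ to $0$. Obtain $\rho'$ and $\rho_n'$ by sending all latent points with $L|z|>R$ to $0$. Then $\rho'\in\mathcal S_v$, and $\rho_n'$ is an empirical measure of $\rho'$.

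For $t\ge0$ we have $t1_{t>R^2}\le Ve^{t/V}e^{-R^2/(2V)}$. Hence each of

$$W_2^2(\mu,\mu'),\qquad W_2^2(\rho,\rho'),\qquad\mathbb E\,W_2^2(\rho_n,\rho_n')$$

is at most $2V/n^2$. By Lemma A.2 there is a random variable $\Omega_0$ with $\mathbb E\,\Omega_0\le CV/n$ such that, for all $\mu\in\mathcal S_V$,

$$|S(\mu,\rho)-S(\mu',\rho')|+|S(\mu,\rho_n)-S(\mu',\rho_n')|\le\Omega_0.\tag{B.1}$$

**Cells.** Take a maximal $1/(80RL)$-separated subset of $\{z\in\mathcal Z:L|z|\le R\}$. The closed balls of radius $1/(80R)$ about its images under $T$ carry $\rho'$. Intersect them with $B_R$ and make them disjoint. This gives cells as in Appendix A, with $N\le(1+160R^2)^k$.

Put $p_j=\rho'(C_j)$, $\hat p_j=\rho_n'(C_j)$ and $r_j=\inf_{y\in C_j}|y|$. Markov's inequality gives $p_j\le2e^{-2\theta r_j^2}$. For the pair $(\rho',\rho_n')$, the $m$-th term of $Z_j$ has second moment at most $4^{-m}p_j/n$. Therefore

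$$\mathbb E\,Z_j^2\le4p_j/n.\tag{B.2}$$

Let $\bar r=\sqrt{v\log2}\le R$. Markov's inequality also gives

$$\rho'(|y|>\bar r+1/R)\le e^{-1/(vR^2)}\le e^{-1/R^4}.$$

So some cell $C_o$ meeting $B_{\bar r+1/R}$ has $p_o\ge1/(2R^4N)$. Set $A=8R^4N$.

We may assume $n\ge2A\log n$. Otherwise both claims are immediate, because the risks are at most $4V$ and $\psi_n\ge1/n$. By Bernstein's inequality, the event

$$\mathcal E=\Big\{|\hat p_j-p_j|\le\frac{p_j}2+\frac{2\log n}n\ \text{ for all }j\Big\}$$

has probability at least $1-2N/n$. The measure $\varrho=\rho'$, and on $\mathcal E$ also $\varrho=\rho_n'$, satisfies

$$\varrho(C_l)\le A\big(e^{-2\theta r_l^2}+1/n\big)\ \text{ for all }l,\qquad\varrho(C_o)\ge1/A.\tag{B.3}$$

**Bounding $J$.** Use such a $\varrho$ as the base measure in Appendix A. On $C_l\times C_o$ we have $|y-y'|\le r_l+\bar r+2/R$, so $|y-y'|^2\le(r_l+\bar r)^2+12$. Since $a_o\ge1/A$,

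$$c_{lo}\ge e^{-12}A^{-1}a_l\,e^{-(r_l+\bar r)^2}.\tag{B.4}$$

Together with (A.2) and (B.3), this gives, for every $\mu$ on $B_R$,

$$J(\mu,\varrho)\le CA^{3/2}\Big(\frac1n+\sup_{r\ge0}\,e^{-\theta r^2}\min\Big\{\frac1{\sqrt n},\frac{e^{(r+\bar r)^2}}n\Big\}\Big).$$

We claim that the supremum is at most $\psi_n$. For $\theta>1$ this follows from

$$\max_r\big[(r+\bar r)^2-\theta r^2\big]=\frac{\theta\bar r^2}{\theta-1}=\frac{\log2}{2\theta-2}.$$

For $\theta\le1$, after multiplication by $e^{-\theta r^2}$ the first entry of the minimum decreases and the second increases. They cross at $r_*=\sqrt{(\log n)/2}-\bar r$, and

$$n^{-1/2}e^{-\theta r_*^2}=\psi_n/\sqrt2.\tag{B.5}$$

If $r_*<0$, then $\theta\log n<\log2$, and the supremum is $n^{-1/2}\le\psi_n$. Thus $J(\mu,\varrho)\le CA^{3/2}\psi_n$ in all cases.

**Conclusion.** Apply Proposition A.5 with parameter $\gamma/4$, first with base measure $\rho'$ and then, on $\mathcal E$, with base measure $\rho_n'$. In the second application use $p_j+1/n\le5\log n\,(\hat p_j+1/n)$. Off $\mathcal E$ use $S\le4R^2$. With (B.1), we obtain simultaneously for all $\mu\in\mathcal S_V$

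$$\begin{aligned}(1-\gamma/4)\,S(\mu,\rho)&\le S(\mu,\rho_n)+\Omega/\gamma,\\(1-\gamma/4)\,S(\mu,\rho_n)&\le S(\mu,\rho)+\Omega/\gamma.\end{aligned}$$

Here $\Omega$ does not depend on $\mu$, and by (B.2)

$$\mathbb E\,\Omega\le CR^4N^3A^{3/2}\psi_n\log n\le(C\Lambda)^{5k+6}\psi_n.$$

Apply the first inequality to $\hat\mu$, then its approximate optimality, then the second inequality to an arbitrary $\mu\in\mathcal M$. Since $(1-\gamma/4)^{-2}\le1+\gamma$, the oracle inequality follows. Taking $\mu=\rho$ in the second inequality bounds $\mathbb E\,S(\rho_n,\rho)$. ∎

For the alternative remainder mentioned in Sec. 4, use (A.3) in both directions, with $U_j\le10R^2$ and $\mathbb E\sum_jZ_j\le2\sqrt{N/n}$.

### B.2 Proof of Theorem 3

Let $D=\sqrt{(\log n)/2}$, and define $r_->0$ by $e^{2\theta r_-^2}=2-1/\log n$. In Example 1 take

$$x_0=-r_-e_1,\qquad x_1=(D-r_-)e_1,\qquad p=\frac{e^{-2\theta(D-r_-)^2}}{2\log n}.$$

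For $q\le2p$ we have $\rho^q\in\mathcal S_v$, hence $\rho^q\in\mathcal R\cap\mathcal M$. Since $\bar r-r_-=O_\theta(1/\log n)$, (B.5) gives $\sqrt{p/n}\ge c(\theta)\psi_n/\sqrt{\log n}$. In particular $np\to\infty$, while $p\to0$.

Sample from $\rho^p$ and write $\rho_n=\rho^q$. By the central limit theorem, the event

$$6\sqrt{p/n}\le q-p\le7\sqrt{p/n}$$

has probability bounded away from zero for large $n$. On this event $q\le2p$, and (2) gives

$$S(\rho_n,\rho^p)\ge(\sqrt6-2^{1/4})^2\sqrt{p/n}\ge\sqrt{p/n}.$$

On the same event $\rho_n\in\mathcal M$, so $S(\hat\mu,\rho_n)=0$. It remains to check that this forces $\hat\mu=\rho_n$, although $\hat\mu$ is not assumed to have compact support.

Take compactly supported $\mu_m\to\hat\mu$ in $W_2$. By Lemma A.2 and Proposition 1, $\kappa a_{\mu_m}\to\kappa a_{\rho_n}$ uniformly. For any finite measure $a$,

$$e^{|\zeta|^2}\kappa a(\zeta)=\int e^{2\langle x,\zeta\rangle}e^{-|x|^2}da(x).$$

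The continuity theorem for moment generating functions therefore gives $a_{\mu_m}\to a_{\rho_n}$ vaguely. Hence $\mu_m=(\kappa a_{\mu_m})a_{\mu_m}\to\rho_n$ vaguely, and $\hat\mu=\rho_n$. ∎

## C The Minimax Exponent

For $\theta\ge1$, the upper bound follows from Theorem 2. For the lower bound, centering both measures and using $S\ge0$ shows that $S(\mu,\rho)$ is at least the squared distance between their means. All distributions on $\{0,\bar re_1\}$ belong to $\mathcal R$, so estimation of a Bernoulli mean gives a lower bound $c(\theta)/n$.

From now on $\theta<1$, $\alpha=\alpha(\theta)<1$ and $\beta=(1+\theta)/2$. Note that $\theta+(1-\beta)^2=\beta^2$.

### C.1 Upper bound

**Lemma C.1.** *Let $\mathsf b=\|\mathfrak b\|_\kappa$. Then $S(\tilde\mu,\rho_n)\le\mathsf b^2$, and every atom $x$ of $\mathfrak b$ satisfies*

$$a_{\tilde\mu}(\{x\})\ge b\,\big(1+2\mathsf b/\kappa a_{\rho_n}(x)\big)^{-2}.$$

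*Proof.* Write $a=a_{\rho_n}$ and $t=\kappa\mathfrak b/\kappa a\ge0$. Since $\kappa\cdot(a\otimes a)$ has marginals $\rho_n$, we have $\|ta\|_\kappa\le\|t\|_{L^2(\rho_n)}$. Also $\|t\|_{L^2(\rho_n)}^2=\langle ta,\mathfrak b\rangle_\kappa$. Hence

$$\|ta\|_\kappa\le\|t\|_{L^2(\rho_n)}\le\mathsf b.$$

The measure $(1+t(y))^{-1}\kappa(x,y)\,\tilde a(dx)a(dy)$ couples $\tilde\mu$ and $\rho_n$. With $h=\log(d\tilde a/d\tilde\mu)$, its cost gives

$$\mathrm{OT}(\tilde\mu,\rho_n)\le\int h\,d\tilde\mu+\int\big(f_{\rho_n}-\log(1+t)\big)\,d\rho_n.$$

By Jensen's inequality,

$$\int(h-f_{\tilde\mu})\,d\tilde\mu\le\log\langle\tilde a,a_{\tilde\mu}\rangle_\kappa\le\frac{\|\tilde a\|_\kappa^2-1}2=\int t\,d\rho_n+\frac{\mathsf b^2}2.$$

Since $t-\log(1+t)\le t^2/2$, the first claim follows.

Put $K=\kappa a(x)$. Cauchy–Schwarz gives

$$\tilde\mu(\{x\})\ge b\int\frac{\kappa(x,y)}{1+t(y)}\,da(y)\ge\frac{bK^2}{K+\kappa(ta)(x)}\ge\frac{bK^2}{K+\mathsf b}.$$

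By Proposition 1 and the first claim, $\kappa a_{\tilde\mu}(x)\le K+\sqrt2\,\mathsf b$. Finally, $a_{\tilde\mu}(\{x\})=\tilde\mu(\{x\})/\kappa a_{\tilde\mu}(x)$. ∎

Use the construction of B.1 with $V=v$. Write $X\preceq Y$ for $X\le e^{C\sqrt{\log n}}Y$, where $C$ depends only on $k$ and $\theta$. Then $R=O(\sqrt{\log n})$ and $N,A\preceq1$.

Let $\mathcal E'$ be the event that $\mathcal E$ holds and no sample point is truncated. Its complement has probability $\preceq1/n$. Since $S(\tilde\mu,\rho)\le2\max_i|Y_i|^2+2v$, the complement contributes to the risk at most

$$(2R^2+2v)\,\mathbb P(\mathcal E'^c)+2n\,\mathbb E\big[|Y_1|^21_{|Y_1|>R}\big]\preceq1/n.$$

On $\mathcal E'$ we have $\rho_n=\rho_n'$, and $\tilde\mu$ is carried by $B_R$. Each cell contains at most one point of $\mathcal N$, so $\mathsf b\le Nb$ and $S(\tilde\mu,\rho_n)\preceq n^{-\alpha}$. By Proposition A.5, (B.2) and Lemma A.2, it suffices to show that $J(\tilde\mu,\rho')\preceq n^{-\alpha}$ on $\mathcal E'$.

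Fix a cell with $p_l>0$. Write $r_l^2=s\log n$, and let $m_l$ be its term in the maximum defining $J$. We have $a_l\le2n^{-\theta s}$. With (B.4), this gives $m_l\preceq n^{-\max(E_1,E_2)}$, where

$$E_1(s)=\tfrac12+\theta s,\qquad E_2(s)=1-(1-\theta)s.$$

Put $s_-=(1-\alpha)/(1-\theta)$ and $s_+=\alpha/(2\beta^2)$. If $s\le s_-$, then $E_2(s)\ge\alpha$. If $s\ge s_+$, then $E_1(s)\ge\alpha$, because $E_1(s_+)\ge\alpha$ is equivalent to $\alpha\le\alpha_1$.

Suppose now that $s_-<s<s_+$. If the cell contains no sample point, then $p_l\le4\log n/n$ and $m_l\preceq1/n$. Otherwise some $y\in\mathcal N$ lies within distance $2$ of every point of $C_l$. At $x=\beta y$, (B.3) gives

$$\kappa a_{\rho_n}(x)\succeq n^{-\beta^2s}\ge b,\qquad\kappa_o(x)\succeq n^{-\beta^2s},\qquad\kappa_l(x)\succeq a_l\,n^{-(1-\beta)^2s}.$$

The first bound and Lemma C.1 give $a_{\tilde\mu}(\{x\})\succeq b$. Since $a_ln^{-(1-\beta)^2s}\le2n^{-\beta^2s}$, the second term of the conductance yields

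$$c_{lo}\succeq b\,a_l\,n^{-(1-\beta)^2s}.$$

Therefore $m_l\preceq n^{-E_3(s)}$, where $E_3(s)=1-\alpha/2+(2\theta-\beta^2)s$. This function is affine, and

$$E_3(s_+)=2E_1(s_+)-\alpha\ge\alpha,\qquad E_3(s_-)-\alpha=(1-\alpha)\frac{5-\theta^2}{4(1-\theta)}-\frac12\ge0.$$

The last inequality is equivalent to $\alpha\le\alpha_2$. Thus $m_l\preceq n^{-\alpha}$ in every case. ∎

### C.2 Lower bound

An arbitrary estimator may place mass between two modes. The next lemma limits how much it can gain by doing so.

**Lemma C.2.** *Let $r\ge1$, $0<q\le e^{-2\theta r^2}$ and $\rho^q=(1-q)\delta_0+q\delta_{re_1}$. Let $\mu$ have compact support and put $S=S(\mu,\rho^q)$. Let $\varsigma(x)$ be the conditional probability of $re_1$ given $x$ under the optimal plan. Then*

$$\int\varsigma(1-\varsigma)\,d\mu\le C\Big(S+r^4e^{-\beta^2r^2}\sqrt S+e^{-(1+\theta)r^2}\Big).$$

*Proof.* The atoms of $a=a_{\rho^q}$ at $0$ and $re_1$ have masses at most $1$ and $e^{-\theta r^2}$. Put

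$$m(x)=\min\{\kappa(x,0),\,e^{-\theta r^2}\kappa(x,re_1)\}.$$

Apply the inequality $t\le2t'+2(\sqrt t-\sqrt{t'})^2$ to the densities of $\pi$ and $\Gamma$. Proposition 1 gives

$$\int\varsigma(1-\varsigma)\,d\mu\le\int\min(\varsigma,1-\varsigma)\,d\mu\le2\int m\,da_\mu+2S.$$

Writing $x_1$ for the first coordinate of $x$, we claim that $m\le F$, where

$$F(x)=e^{2-(1+\theta)r^2}\kappa(x,0)+e^{2-r^2}\kappa(x,re_1)+4x_1^2(x_1-r)^2e^{-\beta^2r^2}\kappa(x,\beta re_1).$$

Indeed, $\kappa(x,re_1)=\kappa(x,0)e^{2rx_1-r^2}$. So the first term dominates $m$ when $|x_1|\le1/r$, and the second does when $|x_1-r|\le1/r$. Elsewhere $|x_1(x_1-r)|\ge1/2$, and

$$m(x)\le\kappa(x,0)^{1-\beta}\big(e^{-\theta r^2}\kappa(x,re_1)\big)^\beta=e^{-\beta^2r^2}\kappa(x,\beta re_1).$$

The third term of $F$ vanishes on the support of $a$. Also $\kappa a(0)\le1$ and $\kappa a(re_1)\le2e^{-\theta r^2}$. Hence $\int F\,da\le Ce^{-(1+\theta)r^2}$. Expanding the polynomial in $F$ about $\beta r$ and using (A.1),

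$$\Big|\int F\,d(a_\mu-a)\Big|\le Cr^4e^{-\beta^2r^2}\|a_\mu-a\|_\kappa.$$

Proposition 1 completes the proof. ∎

Let $s$ be either $1/(1+\theta^2)$ or $2/(5-\theta^2)$. In both cases $2\theta s<1$. Set

$$r^2=s\log n,\qquad p=e^{-2\theta r^2},\qquad t=\tfrac12\sqrt{p/n},\qquad q_0=p/2,\qquad q_1=q_0+t.$$

For large $n$ we have $r\ge1$ and $q_1\le p\le1/2$. Thus $\rho^q\in\mathcal R$ for $q\in[q_0,q_1]$. Given a compactly supported $\mu$, put $\Sigma=\max_{i=0,1}S(\mu,\rho^{q_i})$. By convexity, $0\le S(\mu,\rho^q)\le\Sigma$ on the whole interval.

Eliminating $f$ from the dual problem gives

$$\mathrm{OT}(\mu,\rho^q)=\sup_{z\in\mathbb R}\{qz-\Psi(z)\}-q\log q-(1-q)\log(1-q),$$

where

$$\Psi(z)=\int\log\big(\kappa(x,0)+e^z\kappa(x,re_1)\big)\,d\mu(x).$$

The function $\Psi$ is smooth, $\Psi''>0$, and $\Psi'$ maps onto $(0,1)$. At the maximizer, $\Psi''$ equals $Q(q):=\int\varsigma(1-\varsigma)\,d\mu$. Therefore

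$$\frac{d^2}{dq^2}\mathrm{OT}(\mu,\rho^q)=\frac1{Q(q)}-\frac1{q(1-q)}\ge\frac1{Q(q)}-\frac4p.$$

By Lemma A.1, $q\mapsto-\mathrm{OT}(\rho^q,\rho^q)$ is convex. Take the second difference of $S(\mu,\rho^q)$ at the endpoints and midpoint of $[q_0,q_1]$. We find some $q$ in this interval with

$$2\Sigma\ge\frac{t^2}4\Big(\frac1{Q(q)}-\frac4p\Big),\qquad\text{that is,}\qquad t^2\le\Big(8\Sigma+\frac1n\Big)Q(q).$$

Insert Lemma C.2 and consider the largest of its three terms. This yields

$$\Sigma+\frac1n\ge c\min\Big\{t,\ t^2e^{(1+\theta)r^2},\ \big(t^2e^{\beta^2r^2}r^{-4}\big)^{2/3}\Big\}\ge\frac{c\,n^{-\max(E_1,E_2,E_4)}}{(\log n)^{4/3}},$$

where $E_1,E_2$ are as in C.1 and $E_4=\frac23(2E_1-\beta^2s)$. The two choices of $s$ give the two branches:

- For $s=1/(1+\theta^2)$, we have $E_1=2\beta^2s=\alpha_1$. Hence $E_4=\alpha_1$ and $E_2=2E_1-2\beta s\le\alpha_1$.
- For $s=2/(5-\theta^2)$, substitution gives $E_2=E_4=\alpha_2$. Also $E_2-E_1=\frac12-s>0$.

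Choose the value of $s$ with the smaller exponent. Since $\alpha<1$, the term $1/n$ is negligible, and for large $n$

$$\Sigma\ge c\,n^{-\alpha}(\log n)^{-4/3}.$$

By Lemma A.2, this extends to every $\mu$ with a finite second moment.

The Kullback–Leibler divergence between the two laws of the sample is at most $nt^2/(q_0(1-q_0))\le1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. Every estimator $\check\mu$ therefore satisfies

$$\sum_{i=0,1}\mathbb E_{\rho^{q_i}}S(\check\mu,\rho^{q_i})\ge\big(1-2^{-1/2}\big)\,c\,n^{-\alpha}(\log n)^{-4/3}.$$

This proves Theorem 4. ∎
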